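# Minimum-Support Solutions of Polyhedral Programs without Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sparsest solution of a mathematical program is often sought by adding to the objective a small multiple $\beta$ of a concave exponential approximation, of steepness $\alpha$, to the number of nonzeros. Mangasarian proved that finite parameter values suffice for a concave objective on a polyhedral set. We remove concavity and determine how $\alpha$ must grow as $\beta\downarrow0$ for every penalized minimizer to have exactly the support of a sparsest solution. A fixed $\alpha$ suffices for every quadratic or cubic objective bounded below on a polyhedral set, and this fails for quartics. Given a bounded level set, order $\ln(1/\beta)$ suffices for objectives with a Hölder continuous gradient, and we find the best leading constant. Order $1/\beta$ suffices for Lipschitz objectives and cannot be improved. For Hölder continuous objectives no $\alpha$ need exist. The cubic case rests on a subdivision property of nonnegative cubic forms.

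## 1 Introduction

In feature selection one wants, among all best fits to a data set, a fit that uses the fewest variables. The fitting error is usually not concave: least squares and logistic losses are standard examples. We therefore consider the problem

$$\min_{x\in S} f(x), \tag{1}$$

where $S\subset R^n$ is a polyhedral set, or a finite union of such sets, and $f$ is bounded below on $S$ but need not be concave. A *minimum-support solution* is a solution of (1) with the fewest nonzero components. The associated smooth penalty problem is

$$\min_{x\in S}\ f(x)+\beta\sum_{i=1}^n\bigl(1-e^{-\alpha|x_i|}\bigr),\qquad \alpha>0,\ \beta>0. \tag{2}$$

Mangasarian [11, Theorem 2.3] showed that if $f$ is concave and $S$ is a polyhedral set without lines, then some solution of (2) is a minimum-support solution of (1) for $\beta\le\beta_0$ and $\alpha\ge\alpha_0(\beta)$. The function $\alpha_0(\beta)$ is not estimated there.

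Later work treats other concave approximations [14, 10] and $\ell_p$ penalties with small $p$ [6, 13, 18], in some cases with explicit thresholds. These results depend on minimizers lying in a fixed finite set of vertices, which is lost with concavity. For a difference of convex functions on a compact set, Le Thi, Pham Dinh, Le and Vo [10, Theorem 1] show that the smoothed minimizers approach those of the cardinality-penalized problem. This does not make any component equal to zero. Exact results for nonconcave objectives are known for penalties that are constant away from the origin, such as capped $\ell_1$ [10, 17]. The exponential lacks this property, and its small remaining slope can pull a minimizer off a coordinate subspace.

Call (2) *support-exact* if it has a solution and each of its solutions has the same support as some minimum-support solution of (1). Minimizing $f$ with the zeros of any solution of (2) held fixed then gives a minimum-support solution. Without concavity this last step cannot be omitted: for $f(x)=(x-1)^2$ on $R$, the point $x=1$ never solves (2).

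Our principal result, Theorem 2.4, gives support-exactness for all small $\beta$ and all $\alpha\ge\alpha_0(\beta)$, with the thresholds below. Here $\rho$ is the smallest magnitude of a nonzero component of a minimum-support solution. The second and third rows assume a bounded level set.

| Objective | Sufficient $\alpha_0(\beta)$ | Sharpness (Theorem 4.1) |
|---|---|---|
| concave, or polynomial of degree $\le3$ | a constant | false for degree 4 |
| concave plus a function with $\nu$-Hölder gradient | $\ln(1/\beta)/(\nu\tau)$ for any $0<\tau<\rho$ | false for $\tau>\rho$ |
| locally Lipschitz | $c/\beta$ | order attained; no threshold for Hölder $f$ |

The concave case is essentially known and is included so that the theorem contains that of [11]. Bounding nonzero components away from zero through optimality conditions is an idea familiar from regularized least squares [12, 5]. We combine it with bounds on the slope of $f$ in terms of its excess over the optimal value. For smooth functions such a bound is a constrained form of Glaeser's inequality [7].

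For cubics we obtain a linear bound from Lemma 2.1, which in effect says that a nonnegative cubic has nonnegative Bernstein coefficients after a finite subdivision. Such certificates are known under strict positivity [3, 9] and can fail for nonnegative quartics [16]. We know of no earlier proof for nonnegative cubics. The lemma also recovers the known attainment of the infimum by a cubic bounded below on a polyhedral set [1].

Section 2 proves the principal result and applies it to quadratic programs and linear complementarity problems. Section 3 extends the first row of the table to stationary points and other smoothing functions. Section 4 gives the lower bounds.

### 1.1 Notation

For $x\in R^n$, $|x|$ is the vector of absolute values, $\operatorname{supp}(x)=\{i\mid x_i\ne0\}$, and $\operatorname{card}(x)$ is the size of the support. For real $t$, $t_+=\max\{t,0\}$. Orthants are closed, and a polytope is a bounded polyhedral set. We use two standard facts about a nonempty polyhedral set $C$ [15, Sections 18 and 19]. The closed cone generated by $\{1\}\times C$ is polyhedral. If $C$ contains no line, it is the sum of its recession cone and the convex hull of its vertices.

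Throughout, $S$ is a nonempty union of polyhedral sets $S^1,\dots,S^m$, and $f:S\to R$ agrees on $S^l$ with a function $f^l:R^n\to R$. We put
$$f^*=\inf_S f>-\infty,\qquad \Delta(x)=f(x)-f^*.$$
We work under one of three assumptions, each of which makes $f$ continuous on $S$.

- **(A1)** Each $f^l$ is concave or is a polynomial of degree at most 3.
- **(A2)** Each $f^l$ is the sum of a concave function and a differentiable function whose gradient is Hölder continuous of order $\nu\in(0,1]$ on bounded sets. The set $\{x\in S\mid\Delta(x)\le\eta\}$ is bounded for some $\eta>0$.
- **(A3)** Each $f^l$ is locally Lipschitz. The set $\{x\in S\mid\Delta(x)\le\eta\}$ is bounded for some $\eta>0$.

A *smoothing function* is a continuous concave function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and a positive derivative $\phi'$ on $(0,\infty)$. We write
$$P(x)=\sum_{i=1}^n\phi(|x_i|),\qquad F=f+\beta P.$$
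Problem (2) is the case $\phi(t)=1-e^{-\alpha t}$.

A direction $d$ is feasible for a set at $x$ if $x+sd$ lies in the set for all small $s>0$. For such $d$ we put
$$Df(x;d)=\limsup_{s\downarrow0}\frac{f(x+sd)-f(x)}{s}.$$
A point $x\in S$ is *stationary* if $DF(x;d)\ge0$ for all $d$ feasible for $S$ at $x$. Every local minimizer of $F$ on $S$ is stationary.

## 2 Minimum Supports for Finite Parameter Values

Three lemmas precede the principal result. The first is the only place where the bound on the degree is needed.

**Lemma 2.1 Subdivision of Nonnegative Cubic Forms** *Let $T$ be a symmetric $d$-linear form on $R^N$ with $1\le d\le3$, and let $T(w,\dots,w)\ge0$ for all $w$ in a polytope $X$. Then $X$ is a finite union of polytopes $Y$, each satisfying*

$$T(w^1,\dots,w^d)\ge0\quad\text{for all } w^1,\dots,w^d\in Y. \tag{3}$$

**Proof** Call a set $Y$ *good* for $T$ if (3) holds. Subsets of good sets are good, and by multilinearity so are their convex hulls. We use induction on $\dim X$, for all $d\le3$ at once. The cases $\dim X=0$ and $d=1$ are trivial.

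Fix $z\in X$. For $0<s<1$ let $X_s=(1-s)z+sX\subset X$. Since $X$ is a polytope, $X_s$ is a neighborhood of $z$ relative to $X$. For $1\le j\le d$, let $T_j$ be the $j$-linear form obtained by fixing $d-j$ arguments of $T$ at $z$. Put $p_j(w)=T_j(w,\dots,w)$ and $p_0=T(z,\dots,z)\ge0$. We claim that for small $s$,

$$p_j\ge0\ \text{ on } X_s,\qquad j=1,\dots,d. \tag{4}$$

If $p_0>0$, this follows by continuity from $p_j(z)=p_0$. Suppose that $p_0=0$. For $w\in X$ and $0<t<1$,
$$0\le p_d((1-t)z+tw)=\sum_{j=1}^d\binom dj(1-t)^{d-j}t^jp_j(w).$$
Letting $t\downarrow0$ shows that $p_1\ge0$ on $X$, and that $p_2\ge0$ on
$$X^0=\{w\in X\mid p_1(w)=0\}.$$
This is a polytope containing $z$, because $p_1$ is linear. By Hoffman's theorem [8], the distance to the solution set of a consistent linear system is at most a constant times the violation of the system. Thus the distance from $w\in X$ to $X^0$ is at most a constant times $p_1(w)$. Since $p_2$ is Lipschitz on $X$, there is $\kappa>0$ with $p_2\ge-\kappa p_1$ on $X$. Hence for $w\in X$ and $s\le2/(2+\kappa)$,
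$$p_2((1-s)z+sw)=2s(1-s)p_1(w)+s^2p_2(w)\ge s(2-2s-\kappa s)\,p_1(w)\ge0.$$
This proves (4) for $j=1,2$. For $j=d$ it is the hypothesis, and since $d\le3$ no other case remains.

Fix such an $s$ and let $G$ be a facet of $X_s$. By (4), the induction hypothesis applies on $G$ to each of $T_1,\dots,T_d$. Intersecting the resulting covers writes $G$ as a finite union of polytopes $H$ that are good for all the $T_j$. Together with $p_0\ge0$, this says that $H\cup\{z\}$ is good for $T$, and hence so is its convex hull. As $G$ and $H$ vary, these convex hulls cover $X_s$.

Each point of $X$ thus has a relative neighborhood that is a finite union of good polytopes. By compactness, finitely many of these neighborhoods cover $X$. $\diamondsuit$

The next lemma puts the three assumptions in a common form. Define $\theta=1$ under (A1), $\theta=\nu/(1+\nu)$ under (A2), and $\theta=0$ under (A3), with the convention $0^0=1$.

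**Lemma 2.2 Slope Bound on a Cover by Polytopes** *Let (A1), (A2) or (A3) hold. There are $\eta>0$, $M>0$ and finitely many polytopes $Q\subset S$, each lying in an orthant, with the following properties. Let $U$ be their union and let $L=\{x\in S\mid\Delta(x)\le\eta\}$.*

*(i) Every $x\in L$ can be written as $x=q+r$, where $q\in U$, $|x|=|q|+|r|$, and*
$$q+sr\in S,\qquad f(q+sr)\le f(x)\qquad(0\le s\le1).$$

*(ii) If $x\in Q\cap L$, $v\in Q$, and $x-v$ is feasible for $Q$ at $x$, then*

$$Df(x;x-v)\le M\Delta(x)^\theta. \tag{5}$$

*Under (A1) one can take $M=3$.*

*(iii) The support of every $x\in L$ contains the support of a solution of (1). In particular, (1) has a solution.*

**Proof** Call a nonempty intersection $C$ of some $S^l$ with an orthant a *cell*. We first prove (i) and (ii).

*Under (A1).* Take $\eta=1$. We write each cell $C$ as a finite union of polyhedral sets $E$ with two properties: $f$ is nondecreasing on $E$ along every recession direction of $E$, and $Df^l(x;x-v)\le3\Delta(x)$ for all $x,v\in E$.

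If $f^l$ is concave, take $E=C$. A concave function bounded below on a ray is nondecreasing along it. Moreover, if $g$ is a supergradient of $f^l$ at $x$, then
$$Df^l(x;x-v)\le g^\top(x-v)\le f(x)-f(v)\le\Delta(x).$$

If $f^l$ is a polynomial of degree at most 3, put $\hat x=(1,x)$ and let $T$ be the symmetric trilinear form on $R^{n+1}$ with
$$T(\hat x,\hat x,\hat x)=f^l(x)-f^*.$$
Let $K$ be the closed cone generated by $\{1\}\times C$. By homogeneity and continuity, $T(w,w,w)\ge0$ on $K$. Since $K$ is polyhedral and lies in an orthant, $\{w\in K\mid\|w\|_1=1\}$ is a polytope. Applying Lemma 2.1 to it writes $K$ as a finite union of polyhedral cones $K'$ that are good for $T$. The nonempty sets $E=\{x\mid\hat x\in K'\}$ are polyhedral and have union $C$. If $r$ is a recession direction of $E$, then $(0,r)\in K'$ because $K'$ is closed. For $x,v\in E$ we therefore have
$$\nabla f^l(x)^\top r=3T(\hat x,\hat x,(0,r))\ge0,$$
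$$\nabla f^l(x)^\top(x-v)=3\Delta(x)-3T(\hat x,\hat x,\hat v)\le3\Delta(x).$$

In both cases let $Q$ be the convex hull of the vertices of $E$. Every $x\in E$ equals $q+r$, with $q\in Q$ and $r$ a recession direction of $E$. The vectors $q$ and $r$ lie in the same orthant. This gives (i) and (ii).

*Under (A2) or (A3).* Take $\eta\le1$ such that $L$ is bounded. Let the polytopes $Q$ be the nonempty intersections of the cells with a box containing $L$. Then (i) holds with $r=0$. Under (A3), (5) follows from Lipschitz continuity on the box.

Under (A2), let $g$ be a supergradient at $x$ of the concave part of $f^l$ plus the gradient at $x$ of the differentiable part. Then $Df(x;x-v)\le g^\top(x-v)$. There is a constant $\Lambda$, independent of $x$ and $v$, such that for $0<t\le1$,
$$f^*\le f(x+t(v-x))\le f(x)-t\,g^\top(x-v)+\Lambda t^{1+\nu}.$$
Thus $g^\top(x-v)\le\Delta(x)/t+\Lambda t^\nu$. Take $t=\Delta(x)^{1/(1+\nu)}$ if $\Delta(x)>0$, and let $t\downarrow0$ otherwise. This gives (5) with $M=1+\Lambda$.

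*Proof of (iii).* For $J\subset\{1,\dots,n\}$ the set $U_J=\{x\in U\mid\operatorname{supp}(x)\subset J\}$ is compact, so $\Delta$ has a minimum on it if it is nonempty. Decrease $\eta$ below every positive number among these finitely many minima. This preserves (i) and (ii). If $x\in L$ and $J=\operatorname{supp}(x)$, then (i) gives $q\in U_J$ with $\Delta(q)\le\eta$. The minimum of $\Delta$ on $U_J$ must then be zero. $\diamondsuit$

From now on we fix the objects of Lemma 2.2. Let $\sigma>0$ be the smallest magnitude of a nonzero component of a vertex of any of the polytopes $Q$, with $\sigma=1$ if there is no such component.

**Lemma 2.3 Nonzero Components of Stationary Points** *Let (A1), (A2) or (A3) hold, let $\phi$ be a smoothing function, and let $\beta>0$. If $F\le f^*+\eta$ at some point of $S$, then $F$ attains its minimum on $S$. Every stationary point $x\in L$ lies in $U$ and satisfies*

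$$\sigma\,\phi'(|x_i|)\le P(x)+\frac{M\Delta(x)^\theta}{\beta}\qquad\text{for all } i\in\operatorname{supp}(x). \tag{6}$$

**Proof** On $S\setminus L$ we have $F>f^*+\eta$. For $x\in L$, Lemma 2.2(i) gives $q\in U$ with $F(q)\le F(x)$. Under the first hypothesis, a minimizer of $F$ on the compact set $U$ is therefore a minimizer on $S$.

Let $x=q+r\in L$ be stationary, with $q$ and $r$ as in Lemma 2.2(i). The direction $-r$ is feasible, $Df(x;-r)\le0$, and $|x-sr|=|x|-s|r|$ for $0\le s\le1$. Hence
$$0\le DF(x;-r)\le-\beta\sum_{j\in\operatorname{supp}(r)}\phi'(|x_j|)\,|r_j|.$$
This forces $r=0$, so $x$ lies in one of the polytopes $Q$.

Write $x$ as a convex combination, with positive weights, of some vertices of $Q$. Given $i\in\operatorname{supp}(x)$, one of these vertices, say $v$, has $v_i\ne0$ and hence $|v_i|\ge\sigma$. Since $v$ has positive weight, $x-v$ is feasible for $Q$ at $x$. Since $Q$ lies in an orthant, $\operatorname{supp}(v)\subset\operatorname{supp}(x)$ and $|x+s(x-v)|=|x|+s(|x|-|v|)$ for small $s>0$. Concavity gives $t\phi'(t)\le\phi(t)$, so by (5),
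$$\begin{aligned}
0\le DF(x;x-v)&=Df(x;x-v)+\beta\sum_{j\in\operatorname{supp}(x)}\phi'(|x_j|)\bigl(|x_j|-|v_j|\bigr)\\
&\le M\Delta(x)^\theta+\beta\bigl(P(x)-\sigma\phi'(|x_i|)\bigr).
\end{aligned}$$
This is (6). $\diamondsuit$

We come to the principal result. Let $k$ be the cardinality of a minimum-support solution of (1). If $k=0$, the origin is the only solution of (2) for all $\alpha$ and $\beta$, so we exclude that case.

**Theorem 2.4 Exact Minimum Supports without Concavity** *Let $k\ge1$. In each of the following cases there is $\beta_0>0$ such that (2) is support-exact whenever $0<\beta\le\beta_0$ and $\alpha\ge\alpha_0(\beta)$.*

*(a) Under (A1), with $\alpha_0=4k(k+1)/\sigma$, which does not depend on $\beta$.*

*(b) Under (A2), with*
$$\alpha_0(\beta)=\frac1{\nu\tau}\ln\frac1\beta$$
*for any fixed $\tau\in(0,\rho)$, where $\rho>0$ is the smallest magnitude of a nonzero component of a minimum-support solution of (1).*

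*(c) Under (A3), with $\alpha_0(\beta)=(k+1)(\eta+M)/(\sigma\beta)$.*

*If all the $f^l$ are concave, $\beta_0$ in (a) can be chosen so that every solution of (2) is itself a minimum-support solution of (1) and a vertex of the intersection of some $S^l$ with an orthant.*

**Proof** Take $\beta_0\le\eta/k$. At a minimum-support solution, $F<f^*+\beta k\le f^*+\eta$. By Lemma 2.3, problem (2) has a solution, and every solution $x$ satisfies

$$\frac{\Delta(x)}\beta+P(x)<k. \tag{7}$$

In particular $x\in L$, so $x\in U$. By Lemma 2.2(iii), $\operatorname{supp}(x)$ contains the support of a solution of (1), which has at least $k$ elements. It remains to show that $\operatorname{card}(x)\le k$. We claim that this follows from

$$\alpha\sigma\ge(k+1)\Bigl(k+\frac{M\Delta(x)^\theta}\beta\Bigr). \tag{8}$$

Indeed, $\phi'(t)=\alpha e^{-\alpha t}$, so (6), (7) and (8) give $e^{-\alpha|x_i|}\le1/(k+1)$ for all $i\in\operatorname{supp}(x)$. If $\operatorname{card}(x)\ge k+1$, then $P(x)\ge k$, contrary to (7). We now verify (8) in each case.

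(a) Here $\theta=1$ and $M=3$, and $\Delta(x)/\beta<k$ by (7). Thus (8) holds for $\alpha\ge\alpha_0$.

(b) The minimum-support solutions form the compact set $\{y\in S\mid\Delta(y)=0,\ \operatorname{card}(y)\le k\}$. The $k$th largest component of $|y|$ is continuous and positive on this set. Its minimum is $\rho$, so $\rho>0$.

We show that, for $\beta_0$ small enough, $x$ has at least $k$ components of magnitude at least $\tau$. Otherwise there are $\beta_j\downarrow0$, $\alpha_j\ge\alpha_0(\beta_j)$ and corresponding solutions $x^j\in U$ of (2), each with fewer than $k$ such components. Passing to a subsequence, let $x^j\to y\in U$. By (7), $\Delta(y)=0$. Since $\alpha_j\to\infty$, (7) also gives
$$\operatorname{card}(y)\le\liminf_{j\to\infty}\sum_{i=1}^n\bigl(1-e^{-\alpha_j|x^j_i|}\bigr)\le k.$$
Hence $y$ is a minimum-support solution and has $k$ components of magnitude at least $\rho>\tau$. This contradicts $x^j\to y$.

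It follows that $P(x)\ge k(1-e^{-\alpha\tau})$. By (7) and $\alpha\ge\alpha_0(\beta)$,
$$\Delta(x)\le\beta ke^{-\alpha\tau}\le k\beta^{1+1/\nu}=k\beta^{1/\theta}.$$
Thus $\Delta(x)^\theta/\beta\le k^\theta\le k$, and (8) holds if $\alpha\sigma\ge k(k+1)(1+M)$. Since $\alpha_0(\beta)\to\infty$ as $\beta\downarrow0$, a further decrease of $\beta_0$ ensures this.

(c) Here $\theta=0$ and $k\le\eta/\beta$, so (8) holds for $\alpha\ge\alpha_0(\beta)$.

Finally, let all the $f^l$ be concave. Each $Q$ can then be taken to be the convex hull of the vertices of a cell, and $F$ is strictly concave on $Q$. Hence the minimizer $x\in U$ is a vertex of a cell. Choose $\beta_0$ so that $\beta_0k$ is smaller than every positive value of $\Delta$ at these finitely many vertices. Then (7) forces $\Delta(x)=0$. $\diamondsuit$

For $m=1$ the last assertion contains [11, Theorem 2.3], with one correction. That theorem calls the solution a vertex of $S$. This is right when $S$ lies in an orthant, as in the corollaries of [11], but it fails for $S=[-1,1]$ and $f=0$. The assertion in [11] about the lifted set $\{(x,y)\mid x\in S,\ -y\le x\le y\}$ does follow in general, because $x\mapsto(x,|x|)$ maps each cell affinely and bijectively onto a face of that set.

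Solutions of (2) also solve (1) exactly for a nonconcave objective that has weak sharp minima in the sense of [4].

**Corollary 2.5 Exact Solutions under Weak Sharpness** *In Theorem 2.4, suppose that for some $\mu>0$ and all $x\in S$, $\Delta(x)$ is at least $\mu$ times the 1-norm distance from $x$ to the solution set of (1). If $\beta\le\beta_0$ and $\alpha_0(\beta)\le\alpha<\mu/\beta$, every solution of (2) is a minimum-support solution of (1). In cases (a) and (b), this range of $\alpha$ is nonempty for all small $\beta$.*

**Proof** Let $x$ solve (2) and let $\bar x$ be a nearest solution of (1). Since $P$ is $\alpha$-Lipschitz in the 1-norm,
$$0\ge F(x)-F(\bar x)\ge(\mu-\alpha\beta)\|x-\bar x\|_1.$$
Thus $x=\bar x$, and $\operatorname{card}(x)=k$ by Theorem 2.4. In cases (a) and (b), $\beta\alpha_0(\beta)\to0$ as $\beta\downarrow0$. $\diamondsuit$

The following is immediate from Theorem 2.4(a). It needs no convexity, boundedness of $S$ or nondegeneracy.

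**Corollary 2.6 Minimum Supports of Quadratic and Cubic Programs** *Let $f$ be a polynomial of degree at most 3 that is bounded below on a nonempty polyhedral set $S$. There are constants $\alpha_0,\beta_0>0$ such that (2) is support-exact for all $\alpha\ge\alpha_0$ and $0<\beta\le\beta_0$.*

For complementarity problems this permits an infinitely differentiable objective in place of the nondifferentiable one of [11, Corollary 2.5].

**Corollary 2.7 Minimum Supports of Linear Complementarity Problems** *Let the problem $0\le x\perp Ax+b\ge0$ be solvable. There are $\alpha_0,\beta_0>0$ such that for $\alpha\ge\alpha_0$ and $0<\beta\le\beta_0$ the problem*
$$\min_x\Bigl\{x^\top(Ax+b)+\beta\sum_{i=1}^n(1-e^{-\alpha x_i})\ \Big|\ Ax+b\ge0,\ x\ge0\Bigr\}$$
*has a solution. If $J$ is the support of any such solution, the linear system*
$$x\ge0,\quad Ax+b\ge0,\quad x_i=0\ \ (i\notin J),\quad (Ax+b)_i=0\ \ (i\in J)$$
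*is consistent, and all its solutions are minimum-support solutions of the complementarity problem.*

**Proof** Apply Corollary 2.6 to $f(x)=x^\top(Ax+b)$, whose minimizers on the feasible region are the complementary solutions. Some minimum-support solution has support $J$ and hence satisfies the system. Conversely, every solution of the system is complementary and has its support in $J$. $\diamondsuit$

## 3 Stationary Points and Other Smoothing Functions

Linearization methods such as those of [2, 11, 10] seek stationary points rather than global minimizers. Under (A1) our argument applies to stationary points as defined in Section 1.1, and the form of the exponential plays no role. The next theorem covers, for example, the functions
$$1-e^{-\alpha t},\qquad \frac{\alpha t}{1+\alpha t},\qquad \frac{\ln(1+\alpha t)}{\ln(1+\alpha)},\qquad t^{1/\alpha}\quad(\alpha\ge1).$$

**Theorem 3.1 Supports of Stationary Points** *Let (A1) hold. Let $\phi_\alpha$ be smoothing functions with $\phi_\alpha(t)\to1$ as $\alpha\to\infty$ for each $t>0$, and define $P$ and $F$ by $\phi=\phi_\alpha$. There are constants $\alpha_0,\beta_0>0$ such that the following hold for $\alpha\ge\alpha_0$ and $0<\beta\le\beta_0$.*

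*(i) If $j\in\{0,\dots,n\}$ and $x$ is a stationary point with $F(x)\le f^*+\beta(j+\frac12)$, then $\operatorname{card}(x)\le j$ and $\operatorname{supp}(x)$ contains the support of a solution of (1).*

*(ii) $F$ attains its minimum on $S$, and every minimizer has the support of a minimum-support solution of (1).*

**Proof** Put $\beta_0=\eta/(n+1)$, $\Gamma=3(n+1)/\sigma$ and $\delta=1/(8n\Gamma)$. Fix a minimum-support solution $\bar x$. Choose $\alpha_0$ so that for all $\alpha\ge\alpha_0$,
$$\phi_\alpha(\delta)\ge1-\frac1{8n},\qquad P(\bar x)\le k+\frac12.$$

A point $x$ as in (i) satisfies $P(x)+\Delta(x)/\beta\le j+\frac12\le n+1$. Hence $x\in L$, and Lemma 2.2(iii) gives the assertion about $\operatorname{supp}(x)$. By (6), $\phi_\alpha'(|x_i|)\le\Gamma$ for $i\in\operatorname{supp}(x)$. Concavity then gives
$$\phi_\alpha(\delta)\le\phi_\alpha(|x_i|)+\phi_\alpha'(|x_i|)(\delta-|x_i|)\le\phi_\alpha(|x_i|)+\Gamma\delta.$$
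Thus $\phi_\alpha(|x_i|)\ge1-1/(4n)$ on the support, and $\operatorname{card}(x)\le P(x)+\frac14\le j+\frac34$. This proves (i).

Since $F(\bar x)\le f^*+\beta(k+\frac12)\le f^*+\eta$, part (ii) follows from Lemma 2.3 and from (i) with $j=k$. $\diamondsuit$

For the exponential, $P\le\operatorname{card}$. In this parameter range, any stationary point whose value is within $\beta/2$ of the minimum in (2) therefore already has a minimum support. Likewise, if a descent method starts at a solution of (1) and reaches a stationary point, the final support has no more elements than the initial one and still carries a solution of (1).

## 4 Lower-Bounding of the Smoothing Parameter

Two variables suffice to show that each case of Theorem 2.4 is sharp. Let
$$S=[\tfrac12,1]\times[0,1],\qquad t=1-x_1,\qquad u=x_2,$$
and let $g(t)=e^{-1/t}$ for $t>0$ and $g(t)=0$ for $t\le0$.

**Theorem 4.1 Sharpness of the Thresholds** *For each objective below, $x=(1,0)$ is the only minimum-support solution of (1), so that $k=\rho=1$. For all sufficiently small $\beta$ and all $\alpha>0$ in the stated range, every solution of (2) has two nonzero components.*

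*(i) The quartic $f=(t^2-u)^2$, with $\alpha<\frac13\ln(1/\beta)$.*

*(ii) The function $f=(g(t)-u)_+^{1+\nu}$, which satisfies (A2), with $\alpha\le\ln(1/\beta)/(\nu\tau)$ for any fixed $\tau>1$.*

*(iii) The function $f=(t^2-u)_+$, which satisfies (A3), with $\alpha<1/\beta$.*

*(iv) The function $f=(g(t)-u)_+^p$, which is Hölder continuous of order $p\in(0,1)$, with $\alpha$ arbitrary.*

**Proof** We use the coordinates $(t,u)$. In each case $f\ge0$, and $f=(h(t)-u)^p$ wherever $u\le h(t)$. Here $h(t)$ is $t^2$ or $g(t)$, and $p=2,\ 1+\nu,\ 1$ in cases (i), (ii), (iii). The component $x_1$ never vanishes on $S$, and on the side $u=0$ the objective vanishes only at $t=0$. This proves the first assertion.

Suppose that a point $(t,0)$ solves (2). For $0\le s\le\frac12$,
$$F(s,0)-F(0,0)=h(s)^p-\beta e^{-\alpha}(e^{\alpha s}-1).$$
Since $h(s)^p=o(s)$, this is negative for small $s>0$. Hence $t>0$ and

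$$h(t)^p<\beta e^{-\alpha(1-t)}\le\beta e^{-\alpha/2}. \tag{9}$$

Thus $t\to0$ as $\beta\downarrow0$, uniformly in $\alpha$, and we may assume that $t<\frac12$. Because $h(t)>0$, $F$ is smooth on $S$ near $(t,0)$. Optimality in $u$ and in $t$ gives
$$p\,h(t)^{p-1}\le\alpha\beta,\qquad p\,h(t)^{p-1}h'(t)=\alpha\beta e^{-\alpha(1-t)}.$$
Consequently

$$p\,h(t)^{p-1}\le\alpha\beta,\qquad h'(t)\ge e^{-\alpha}. \tag{10}$$

We derive a contradiction in each case.

(i) By (10), $\alpha\beta\ge2t^2\ge\frac12e^{-2\alpha}$. Hence $1/\beta\le2\alpha e^{2\alpha}\le e^{3\alpha}$, contrary to the range of $\alpha$.

(ii) Fix $\tau_1\in(1,\tau)$. For small $t$ we have $g'(t)=g(t)/t^2\le g(t)^{1/\tau_1}$. So (10) gives $\alpha\beta\ge g(t)^\nu\ge e^{-\nu\tau_1\alpha}$. In the stated range this implies
$$1\le\alpha\beta e^{\nu\tau_1\alpha}\le\frac{\beta^{1-\tau_1/\tau}}{\nu\tau}\ln\frac1\beta,$$
which is false for small $\beta$.

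(iii) The first inequality of (10) reads $1\le\alpha\beta$, contrary to the range of $\alpha$.

(iv) By (9) and (10),
$$p\le\alpha\beta\,h(t)^{1-p}\le\beta^{1/p}\,\alpha e^{-\alpha(1-p)/(2p)}.$$
The right side tends to zero with $\beta$, uniformly in $\alpha$. $\diamondsuit$

The objectives in (ii) and (iii) are convex on $S$, so assuming convexity would not improve parts (b) and (c) of Theorem 2.4. Combining (i) with Corollary 2.6 and Theorem 2.4(b) settles the polynomial case.

**Corollary 4.2 The Critical Degree** *A threshold independent of $\beta$ exists for every polynomial of degree at most $d$ on every polytope if and only if $d\le3$. For each $d\ge4$, the worst-case threshold has order exactly $\ln(1/\beta)$.*

Polyhedrality cannot be replaced by convexity either. Let $f=0$ on the compact convex set $\{x\in S\mid u\ge t^2\}$. Its only point with one nonzero component is $x=(1,0)$. Along the curve $u=t^2$ the objective of (2) has derivative $-\alpha\beta e^{-\alpha}<0$ at that point. Hence (2) is not support-exact for any $\alpha$ and $\beta$.

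## 5 Summary & Conclusion

The exponential penalty identifies a minimum support on polyhedral sets without any concavity of the objective. The regularity of the objective determines how large the smoothing parameter must be. It can stay fixed for concave, quadratic and cubic objectives. Given a bounded level set, it need only grow like $\ln(1/\beta)$ for smooth objectives and like $1/\beta$ for Lipschitz ones. The degree three, the leading constant of the logarithm, the order $1/\beta$ and the Lipschitz assumption are all best possible in the senses of Theorem 4.1.

The constants $\beta_0$ and, for cubics, $\sigma$ come from compactness arguments. We have not bounded them in terms of the size of the problem data, and such bounds would be a useful next step.
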